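# Inverse Filtering for Hidden Markov Models: The Exact Number of Posteriors Needed on a Single Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter of a hidden Markov model turns observations into posterior distributions. Inverse filtering asks for the transition matrix, the observation matrix and the observations when only the posteriors are given. For $X$ states and $Y\le X$ observation symbols, Mattila, Rojas, Krishnamurthy and Wahlberg proved identifiability from $Y(X+1)$ filter updates whose observations are known and whose starting points are in general position. We treat a single sample path with unknown observations and determine the exact length required. For almost every model and for every observation sequence, $X+Y$ updates determine the transition matrix if $Y<X$, and $X+Y+1$ updates do so if $Y=X$. If every symbol has occurred, they also determine the observation matrix and the observations, up to renaming the symbols. Neither number can be lowered. For the transition matrix, the threshold $X+Y+1$ remains exact when $Y>X\ge3$. We also give an exact polynomial-time reconstruction algorithm, for which $XY+X-1$ updates suffice when $Y<X$.

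**Index Terms:** inverse filtering, hidden Markov models, identifiability, unlabeled data, counter-adversarial autonomous systems.

## I. Introduction

A hidden Markov model (HMM) consists of a Markov chain $x_k\in\{1,\dots,X\}$ and a sensor with output $y_k\in\{1,\dots,Y\}$:
$$[P]_{ij}=\Pr[x_k=j\mid x_{k-1}=i],\qquad [B]_{iy}=\Pr[y_k=y\mid x_k=i].$$
Let $b_y$ be column $y$ of $B$. Starting from a prior $\pi_0$, the posterior distribution of the state is computed by the HMM filter
$$\pi_k=T(\pi_{k-1},y_k;P,B)=\frac{\operatorname{diag}(b_{y_k})P^T\pi_{k-1}}{b_{y_k}^TP^T\pi_{k-1}}.\tag{1}$$

Mattila, Rojas, Krishnamurthy and Wahlberg [1] posed the problem of recovering $P$, $B$ and the observations from the output of (1). One motivation is to calibrate the sensor of an adversary whose beliefs can be inferred from its actions. Their main identifiability theorem requires $X+1$ updates in general position for each symbol, and it compares two models on the same observations. It therefore does not rule out a second model that reproduces the posteriors from different observations. Nor does it say when a sample path supplies the required updates. We answer the following question:

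> *How many consecutive posteriors are needed to identify the filter when the observations are unknown?*

### A. Main Results and Outline

- Under the hypotheses of [1], the $Y(X+1)$ updates with known observations can be reduced to $X+Y$ (Theorem 1). This step is elementary.
- Our main result (Theorem 2) concerns one sample path with unknown observations. For almost every model, $X+Y$ updates suffice if $Y<X$, and $X+Y+1$ suffice if $Y=X$ or $Y>X\ge 3$. The transition matrix is determined whichever observation sequence occurs.
- Both numbers are optimal (Theorem 3).
- On a longer path, the filter can be reconstructed by solving linear systems of polynomial size (Theorem 4).

Section II formulates the problem and states the identifiability results. Section III gives the algorithm, and Section IV applies the results to counter-adversarial systems. The proofs are in the appendices.

### B. Related Work

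Inverse filtering for HMMs was introduced in [2], with $P$ known. The closest earlier work is [1], which removed that assumption; see also [3]. The algorithm of [1] combines a convex relaxation with clustering and is not guaranteed to succeed. A parallel literature estimates an adversary's beliefs from noisy actions [4]–[6]. We know of no earlier improvement of the bound $Y(X+1)$, and of no earlier uniqueness theorem in which both $P$ and the observations are unknown.

Generic identifiability of an HMM from the law of its observations [7] is a different problem, since the data are different. An analogue of our result in distance geometry is the theorem of Gortler, Theran and Thurston [8] that generic global rigidity survives the loss of edge labels.

Our algorithm borrows two established ideas. One is to eliminate a discrete mode through a polynomial identity, as in hybrid system identification [9]. The other is to linearize a bilinear constraint, as in the eight-point algorithm [10]. The final normalization steps come from [1], [2].

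## II. Preliminaries and Problem Formulation

### A. Notation

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, $[v]_i$ for an entry of $v$, and $\dagger$ for the pseudo-inverse. The operations $u\circ v$ and $u/v$ are elementwise, and $u\propto v$ means equality up to a nonzero scalar. "Almost every" refers to Lebesgue measure on row-stochastic matrices and probability vectors. Throughout, $X,Y\ge2$.

### B. Inverse Filtering for HMMs

Let $\pi_0,\dots,\pi_N$ be generated by (1) from $\mathbf y=(y_1,\dots,y_N)$. An *explanation* of this path is a triple $(\tilde P,\tilde B,\tilde{\mathbf y})$ such that
$$\pi_k=T(\pi_{k-1},\tilde y_k;\tilde P,\tilde B),\qquad k=1,\dots,N.$$
Here $\tilde P$ and $\tilde B$ are arbitrary row-stochastic matrices of sizes $X\times X$ and $X\times Y$, and $\tilde{\mathbf y}\in\{1,\dots,Y\}^N$.

**Problem 1** ([1])**.** From $\pi_0,\dots,\pi_N$ and $Y$, recover $P$, $B$ and $\mathbf y$, up to renaming the symbols.

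The analysis in [1] uses the following assumptions.

**Assumption 1.** All entries of $P$ and $B$ are positive.

**Assumption 2.** Both $P$ and $B$ have full column rank.

Assumption 2 forces $Y\le X$. In that range, almost every model satisfies both assumptions.

### C. Identifiability in Inverse Filtering

A *frame* is a set of $X+1$ probability vectors, any $X$ of which are linearly independent. Theorem 2 of [1] states that two models satisfying Assumptions 1 and 2 coincide if, for every symbol $y$, their maps $T(\cdot,y)$ agree on a frame. Since these maps share the matrix $P$, one frame is enough.

**Theorem 1.** *Let $(P,B)$ and $(\tilde P,\tilde B)$ satisfy Assumptions 1 and 2. Suppose that their maps $T(\cdot,1)$ agree on a frame, and that for each $y\ge2$ their maps $T(\cdot,y)$ agree at one probability vector. Then $\tilde P=P$ and $\tilde B=B$.*

Theorem 1 still presupposes that the observations are known. To state the main result, put
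$$N^\star=\begin{cases}X+Y,&Y<X,\\ X+Y+1,&Y\ge X.\end{cases}$$

**Theorem 2.** *Let $X\ge3$ or $X=Y=2$. For almost every $(P,B,\pi_0)$, the following hold for all $N\ge N^\star$ and all $\mathbf y\in\{1,\dots,Y\}^N$.*

1. *Every explanation of $\pi_0,\dots,\pi_N$ satisfies $\tilde P=P$ and $\tilde b_{\tilde y_k}\propto b_{y_k}$ for all $k$.*
2. *If $Y\le X$ and every symbol occurs in $\mathbf y$, then $(P,B,\mathbf y)$ is the only explanation, up to renaming the symbols.*

*For any prescribed positive prior $\pi_0$, the same conclusions hold for almost every $(P,B)$ and all $N\ge X+Y+1$. In both statements, the exceptional models lie in a proper algebraic subset.*

Theorem 2 covers every pair $(X,Y)$ allowed in [1]. Its threshold is exact.

**Theorem 3.** *Let $X\ge3$ or $X=Y=2$.*

1. *Let $N<X+Y$, and let every symbol occur in $\mathbf y$. For almost every model there is an explanation with $\tilde{\mathbf y}=\mathbf y$ and $\tilde P\ne P$.*
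2. *Let $Y\ge X$ and $N=X+Y$. For some $\mathbf y$ containing every symbol, all models in a nonempty open set admit an explanation with $\tilde P\ne P$.*

*In both cases, $\tilde P$ and $\tilde B$ can be taken positive and of full rank.*

*Remark 1.* If a symbol has not occurred, $B$ is not identifiable, because a small multiple of a used column can be moved to the unused one. Hence, for $Y<X$ and almost every model, Problem 1 has a unique solution **if and only if** every symbol has occurred and $N\ge X+Y$. If $Y>X$, the scales of the columns of $B$ cannot be identified: $B\operatorname{diag}(\alpha)$ defines the same filter whenever $\alpha>0$ and $B\alpha=\mathbf 1$.

*Remark 2.* Assumptions 1 and 2 cannot replace the exceptional set. For $Y<X$, they allow $P$, $B$ and $\pi_0$ to be invariant under exchanging states 1 and 2. Then $[\pi_k]_1=[\pi_k]_2$ for all $k$, and $P+\epsilon(e_1-e_2)(e_1-e_2)^T$ generates the same posteriors as $P$.

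The difficulty in Theorem 2 is that the posteriors depend on the unknown model, so they cannot be treated as independent points in general position. We let the model degenerate to one in which all symbols produce the same update. The path then lies on a polynomial curve. A dimension count shows that any competing explanation must converge to the same limit, and a first-order argument excludes it there.

## III. Inverse Filtering by Eliminating the Observations

### A. Equations That Do Not Involve the Observations

The filter (1) implies
$$(P^T\pi_{k-1})/\pi_k\ \propto\ \mathbf 1/b_{y_k}.\tag{2}$$
A homogeneous polynomial that vanishes at $\mathbf 1/b_1,\dots,\mathbf 1/b_Y$ therefore vanishes at the left side of (2), whatever $y_k$ is.

If $Y<X$, a linear form in $Y+1$ coordinates suffices. For $I\subseteq\{1,\dots,X\}$ with $|I|=Y+1$, this leads to the linear system
$$\sum_{i\in I}\frac{w_i^T\pi_{k-1}}{[\pi_k]_i}=0,\qquad k=1,\dots,N,\tag{3}$$
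in the unknowns $w_i\in\mathbb R^X$.

If $Y\ge X$, let $r$ be the least integer with $n_r:=\binom{X+r-1}{r}>Y$. Then $n_r\le Xn_{r-1}\le XY$. In multi-index notation, consider
$$\sum_{|\gamma|=r}\frac{W_\gamma(\pi_{k-1})}{\pi_k^{\gamma}}=0,\qquad k=1,\dots,N,\tag{4}$$
where each $W_\gamma$ is an unknown form of degree $r$. This is a linear system in $n_r^2\le X^2Y^2$ coefficients.

**Theorem 4.** *For almost every $(P,B,\pi_0)$, the following hold.*

1. *Let $Y<X$ and $N\ge XY+X-1$, and let $\mathbf y$ and $I$ be arbitrary. In every solution of (3), $w_i$ is a multiple of $Pe_i$. For each $i\in I$, some solution has $w_i\neq0$.*
2. *Let $Y\ge X$, and let each symbol occur at least $X^2Y^2$ times. In every solution of (4), $W_{re_i}(\pi)$ is a multiple of $(\pi^TPe_i)^r$. For each $i$, some solution has $W_{re_i}\ne0$.*

### B. Summary of the Algorithm

**Algorithm 1.**

1. For each $i$, compute a basis of the solutions of (3) for some $I\ni i$, or of (4). Take a nonzero $w_i$, respectively a nonzero gradient $\nabla W_{re_i}(\mathbf 1)$, as column $i$ of a matrix $V$.
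2. Set $P=V\operatorname{diag}(V^{-1}\mathbf 1)$.
3. Give two times the same label if their vectors $\pi_k/(P^T\pi_{k-1})$ are proportional. Collect one such vector per label as the columns of $\bar B$.
4. If $Y\le X$ and $Y$ labels have appeared, set $B=\bar B\operatorname{diag}(\bar B^\dagger\mathbf 1)$.

Under the conditions of Theorem 4, $V=PD$ with $D$ diagonal and invertible. Since $P^{-1}\mathbf 1=\mathbf 1$, step 2 returns $P$. Step 3 is correct by (2). Step 4 is correct because $B\mathbf 1=\mathbf 1$ and $B$ has full column rank. The number of exact arithmetic operations is polynomial in $X$, $Y$ and $N$.

## IV. Application to Counter-Adversarial Autonomous Systems

In the calibration problem of [1], an adversary runs (1) with its own estimates $(\hat P,\hat B)$ on data generated by $(P,B)$. Theorems 2 and 4 make no assumption on the law of $\mathbf y$, so they apply to this mismatched filter.

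Let $Y\le X$, and let all entries of $B$ be at least $b_{\min}>0$. The probability that some symbol is missing after $N$ steps is at most $Y(1-b_{\min})^N$. Thus, for almost every $(\hat P,\hat B,\pi_0)$, the posteriors determine the adversary's estimates and observations with probability at least $1-\varepsilon$ once
$$N\ge\max\{N^\star,\ b_{\min}^{-1}\log(Y/\varepsilon)\}.$$
For $Y<X$, Algorithm 1 has the same guarantee with $XY+X-1$ in place of $N^\star$. For comparison, [1, Remark 3] gives the informal estimate $b_{\min}^{-1}YX^2$ when the observations are known.

## V. Conclusions and Future Work

For almost every HMM, a path of length $N^\star$ determines the transition matrix without knowledge of the observations, and no shorter length has this property. It remains open whether reconstruction at length $N^\star$ is possible in polynomial time. We have not studied noisy posteriors, nor the exact threshold for $X=2<Y$, a case that Assumption 2 excludes.

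## Appendix A: Proof of Theorem 1

Every vector of the frame is an eigenvector of $(\operatorname{diag}(b_1)P^T)^{-1}\operatorname{diag}(\tilde b_1)\tilde P^T$. Expanding the last vector in the first $X$ shows that all the eigenvalues agree, so this matrix is scalar. This is the argument of [1, Lemma 3].

Hence $\tilde P=PD$ with $D$ diagonal. From $PD\mathbf 1=\mathbf 1=P\mathbf 1$ we get $D=I$. By (2), one update for each symbol now gives $\tilde b_y=\alpha_yb_y$. Finally, $B\alpha=\mathbf 1=B\mathbf 1$ gives $\alpha=\mathbf 1$. ∎

## Appendix B: Proof of Theorem 2

### A. Conventions

We work over $\mathbb C$ and use standard facts about generic points [11]. For a nonzero vector $z$, let $\langle z\rangle$ be its projective point. Adjoining $\langle z\rangle$ to a field means adjoining the ratios of the entries of $z$.

Let $\operatorname{td}(a\mid b)$ be the transcendence degree of $\mathbb Q(a,b)$ over $\mathbb Q(b)$. A point $a$ of an irreducible variety over $\mathbb Q$ is *generic over $b$* if $\operatorname{td}(a\mid b)$ equals the dimension of the variety. Such a point lies on no proper subvariety defined over the algebraic closure of $\mathbb Q(b)$. Dominant rational maps over $\mathbb Q(b)$, that is, maps with Zariski-dense image, preserve this property. We omit $b$ when the base field is $\mathbb Q$.

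Tuples $a_1,\dots,a_X$ are *independent over $b$* if $\operatorname{td}(a_1,\dots,a_X\mid b)=\sum_i\operatorname{td}(a_i\mid b)$. Independence passes to tuples $a_i'$ that are algebraic over $\mathbb Q(a_i,b)$.

Fix a rational $\theta\in(0,1)$ and nodes $t_k=\theta^k$. For $n\le N$ put
$$U_n=\{(\phi(t_1),\dots,\phi(t_N))^T:\ \phi\in\mathbb C[t],\ \deg\phi<n\},\qquad U=U_X.$$
If $z$ has no zero entries, write $z^{-1}U_n=\{u/z:u\in U_n\}$.

Consider a partition of $\{1,\dots,N\}$ into $Y$ nonempty classes, with the index 1 in class 1. We use three associated subspaces:

- $C$, the vectors that are constant on each class;
- $C_0$, the vectors in $C$ that vanish on class 1;
- $E$, the vectors that vanish at the first index of each class.

Thus
$$\mathbb C^N=E\oplus C_0\oplus\mathbb C\mathbf 1.\tag{5}$$
A vector is *normalized* if its first nonzero entry in each class is 1. For $d_1,\dots,d_X\in C$, the vector $d^{(y)}\in\mathbb C^X$ lists their values on class $y$.

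### B. Two Interpolation Lemmas

**Lemma 1.** *Let $H\subseteq\mathbb C^N$ be a subspace with $\mathbf 1\in H$ and $\dim H\le N-n+1$. If $\langle z\rangle\in\mathbb P(U_n)$ is generic over the entries of a basis of $H$, then $H\cap z^{-1}U_n=\mathbb C\mathbf 1$.*

*Proof.* The claim is that $h\mapsto h\circ z$ induces an injective map $H/\mathbb C\mathbf 1\to\mathbb C^N/U_n$. Injectivity is the nonvanishing of a minor, so it suffices to verify it for one $z\in U_n$.

Choose a set $J$ of $N-n+1$ indices such that restriction to $J$ is injective on $H$. Let $z$ vanish exactly at the other $n-1$ indices. If $h\circ z\in U_n$, then $h\circ z$ also vanishes at those indices, so $h\circ z=\kappa z$ for a scalar $\kappa$. Thus $h-\kappa\mathbf 1\in H$ vanishes on $J$, and is zero. ∎

**Lemma 2.** *(a) If $N\le2X-1$, the map $(z,z')\mapsto z'/z$ from $U\times U$ to $\mathbb C^N$ is dominant.*

*(b) If $X\ge3$ and $N=X+Y+1$, the map sending $(z,z')$ to the classwise normalization of $z'/z$ is dominant onto $\mathbf 1+E$.*

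*Proof.* Let $z,z'$ come from coprime polynomials $\phi,\psi$ of degree $X-1$ with no roots at the nodes. The logarithmic differential of the ratio is
$$(\dot\phi,\dot\psi)\mapsto\frac{\phi\dot\psi-\psi\dot\phi}{\phi\psi}.$$
By coprimality, the numerator vanishes identically only on multiples of $(\phi,\psi)$. It therefore ranges over all polynomials of degree at most $2X-2$. This proves (a).

For (b), take a generic polynomial $\omega$ of degree $X+1$. Lemma 1 with $n=X+2$ gives $C\cap\omega^{-1}U_{X+2}=\mathbb C\mathbf 1$. Counting dimensions, $C+\omega^{-1}U_{X+2}=\mathbb C^N$. Since $\omega$ has distinct roots and $X+1\le2X-2$, we can choose $\phi,\psi$ as above with $\omega\mid\phi\psi$. The logarithmic differential is then onto modulo $C$, which proves (b). ∎

### C. Reference Paths

Let $f=(f_1,\dots,f_X)^T$ be a basis of the polynomials of degree less than $X$. Define $A$ by $f(\theta t)=Af(t)$, and set
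$$p_k=f(t_k)=A^kp_0,\qquad \rho=p_0,\qquad c=A^{-T}\mathbf 1,\qquad z_i=(f_i(t_k))_{k=1}^N.$$
The matrix $S_0$ with rows $p_0^T,\dots,p_{N-1}^T$ has full column rank and range $U$.

We always take $\zeta=(\langle z_1\rangle,\dots,\langle z_X\rangle)$ generic, so that $\operatorname{td}(\zeta)=X(X-1)$. In particular, the $f_i$ are pairwise coprime, have degree $X-1$, and have no rational roots.

**Lemma 3.** *With $\zeta$ generic, any one of the following can be arranged.*

*(a) $\rho$ is a prescribed positive vector, and $c$ is nonconstant with no zero entries.*

*(b) $\mathbf 1^T\rho=1$, and each of $\langle\rho\rangle$ and $\langle c\rangle$ is generic over $\zeta$.*

*(c) For small $\theta$, the matrix $A^T$ is positive and row-stochastic, and $\rho$ is a positive probability vector.*

*Proof.* Write $f(t)=G(1,t,\dots,t^{X-1})^T$. Then $\rho=G\mathbf 1$ and $A=G\Theta G^{-1}$, where $\Theta=\operatorname{diag}(1,\theta,\dots,\theta^{X-1})$.

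(a) Subject to $G\mathbf 1=\rho$, the matrix $A$ ranges over all matrices similar to $\Theta$ for which $\rho$ is a cyclic vector. These are dense in the similarity class. Since $\Theta$ is not scalar, some member of the class has $A^{-T}\mathbf 1=(1,2,\dots,X)^T$. The conditions on $c$ thus hold on a nonempty open set of such $G$, and generic $\zeta$ are dense.

(b) Rescale the $f_i$ so that $\mathbf 1^T\rho=1$ and $\langle\rho\rangle$ is generic over $\zeta$. With $R=\operatorname{diag}(\rho)$, the matrix $\bar A=R^{-1}AR$ depends only on $\zeta$, and $c=(\bar A^{-T}\rho)/\rho$. The eigenvalues of $\bar A^{-T}$ are simple. Its eigenvectors are the rows of $G^{-1}R$, which have no zero entries because $\zeta$ is generic.

Hence, for every $v$ near $\mathbf 1$, the matrix $\operatorname{diag}(v)^{-1}\bar A^{-T}$ has an eigenvector $\rho'$ without zero entries, and $(\bar A^{-T}\rho')/\rho'\propto v$. So $\langle\rho\rangle\mapsto\langle c\rangle$ is dominant.

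(c) Take $G$ real with $\mathbf 1^TG=e_1^T$, $Ge_1>0$ and $G\mathbf 1>0$, and generic subject to the equality. Then $\zeta$ is generic, because it determines $G$ rationally. Moreover, $\mathbf 1^TA=\mathbf 1^T$, and $A\to Ge_1\mathbf 1^T>0$ as $\theta\to0$. ∎

The next lemma controls explanations close to the reference model.

**Lemma 4.** *(a) Let $H\ni\mathbf 1$ be a subspace with a rational basis and $\dim H\le N-X$. Suppose that $\mu\in\mathbb C^N$, $h_i\in H$ and $\mu+h_i\in z_i^{-1}U$ for all $i$. Then every $\mu+h_i$ is a constant vector.*

*(b) Let $Y<X$, $N=X+Y$ and $g\in\mathbb Q^N\setminus C$. Let $\langle v\rangle\in\mathbb P^{X-1}$ be generic over $\zeta$. Suppose that $\mu\in E$ and $\delta_i\in C_0$ satisfy*
$$\mu+\delta_i+[v]_i\,g\in z_i^{-1}U,\qquad i=1,\dots,X.$$
*Then $\mathbf 1,v,\delta^{(2)},\dots,\delta^{(Y)}$ are linearly independent.*

*Proof.* (a) Let $H_j=\bigcap_{i\le j}(H+z_i^{-1}U)$. Then $\dim H_1\le\dim H+X-1$. If $j<X$ and $H_j\ne H$, choose $\nu\in H_j\setminus H$ with entries in $\mathbb Q(\langle z_1\rangle,\dots,\langle z_j\rangle)$. Lemma 1 for $H+\mathbb C\nu$ shows that $\nu\notin H+z_{j+1}^{-1}U$. The dimension therefore drops at each step until $H$ is reached, and $H_X=H$. Thus $\mu\in H$, and Lemma 1 applied to $H$ finishes the proof.

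(b) By Lemma 1 and a dimension count,
$$\mathbb C^N=\mathbb Cg\oplus C_0\oplus z^{-1}U$$
for all $z$ in a nonempty Zariski-open set $\mathcal O\subset U$. For such $z$, let $\Phi(\mu,\langle z\rangle)$ be the unique pair $(\xi,\delta)\in\mathbb C\times C_0$ with $\mu+\delta+\xi g\in z^{-1}U$. The map $\Phi$ is rational over $\mathbb Q$.

Since $N\le2X-1$, Lemma 2(a) shows that $\bigcup_{z\in\mathcal O}z^{-1}U$ contains a nonempty Zariski-open subset of $\mathbb C^N$. This union is invariant under adding constants. By (5), the linear map $(\mu,\xi,\delta)\mapsto\mu+\delta+\xi g$ is onto modulo constants. Consequently,
$$(\mu,\langle z\rangle)\mapsto(\mu,\Phi(\mu,\langle z\rangle))\quad\text{is dominant onto }E\times\mathbb C\times C_0.\tag{6}$$

Now multiply the given $\mu,\delta_i,v$ by a common scalar so that $\operatorname{td}(v\mid\zeta)=X$. Since $([v]_i,\delta_i)=\Phi(\mu,\langle z_i\rangle)$, we have $\operatorname{td}(\mu\mid\zeta)\ge X=\dim E$. So $(\mu,\zeta)$ is generic, and the $\langle z_i\rangle$ are independent over $\mu$. By (6), $\operatorname{td}([v]_i,\delta_i\mid\mu)=Y$ for each $i$. Hence the $XY$ entries of $v,\delta^{(2)},\dots,\delta^{(Y)}$ are algebraically independent. The conclusion follows because $Y+1\le X$. ∎

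The last lemma controls all other explanations.

**Lemma 5.** *Let $X\ge3$ or $X=Y=2$, and let $N\in\{X+Y,X+Y+1\}$. Suppose that $\lambda\in\mathbb C^N\setminus C$ has a nonzero entry in every class, that $d_i\in C\setminus\{0\}$, and that*
$$z_i':=\lambda\circ d_i\circ z_i\in U,\qquad i=1,\dots,X.$$

*(a) Then $N=X+Y$, and no $d_i$ has a zero entry.*

*(b) Assume also that $Y<X$ and that $\langle\rho\rangle$ is generic over $\zeta$. Define $\tilde M$ by $S_0\tilde M^Te_i=z_i'$, and put $\tilde b_y=\mathbf 1/d^{(y)}$. Then $\mathbf 1,\tilde M^T\tilde b_1,\dots,\tilde M^T\tilde b_Y$ are linearly independent.*

*Proof.* We may assume that $\lambda$ is normalized and that the first nonzero entry of each $d_i$ is 1. The rescalings involved only multiply the vectors in (b) by nonzero scalars.

*Step 1. Two bounds.* The space $\lambda\circ C$ has dimension $Y$ and does not contain $\mathbf 1$, because $\lambda\notin C$. Thus $\lambda\circ d_i$ is a nonconstant element of $z_i^{-1}U$. Lemma 1 with $H=\lambda\circ C+\mathbb C\mathbf 1$ gives
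$$\operatorname{td}(\langle z_i\rangle\mid\lambda)\le X-2.\tag{7}$$

Let $K$ be the zero set of $z_i'\neq0$. Then $\operatorname{td}(\langle z_i'\rangle)\le X-1-|K|$. On every class not contained in $K$, the vector $\lambda$ is determined rationally by $\langle z_i\rangle$ and $\langle z_i'\rangle$. A class of size $n$ contained in $K$ contributes at most $n-1$ further parameters. Therefore
$$\operatorname{td}(\lambda,\langle z_i\rangle,\langle z_i'\rangle)\le2X-2,\quad\text{with strict inequality if }K\ne\emptyset.\tag{8}$$

*Step 2. Both bounds are attained.* For each $i$, (7) and (8) give
$$
\begin{aligned}
X(X-1)=\operatorname{td}(\zeta)\le\operatorname{td}(\lambda,\zeta)&\le\operatorname{td}(\lambda,\langle z_i\rangle)+\sum_{j\ne i}\operatorname{td}(\langle z_j\rangle\mid\lambda)\\
&\le2X-2+(X-1)(X-2)=X(X-1).
\end{aligned}
$$
Equality holds throughout. This has the following consequences.

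- We have $\operatorname{td}(\lambda)=X$, and $\lambda$ is algebraic over $\mathbb Q(\zeta)$.
- The $\langle z_i\rangle$ are independent over $\lambda$, and equality holds in (7).
- The vector $z_i'$ has no zero entries, so neither do $\lambda$ and $d_i$.
- Both $\langle z_i'\rangle$ and $d_i$ are algebraic over $\mathbb Q(\lambda,\langle z_i\rangle)$.
- The pair $(\langle z_i\rangle,\langle z_i'\rangle)$ is generic in $\mathbb P(U)^2$. Indeed, equality holds in (8), and $\lambda$ is the normalization of $z_i'/z_i$.

*Step 3. Proof of (a).* Suppose that $N=X+Y+1$. If $X\ge3$, Lemma 2(b) gives $\operatorname{td}(\lambda)=X+1$, a contradiction.

If $X=Y=2$, then $N=5$ and some class has at least three indices. Let $\psi_i$ be the polynomial of $z_i'$. On that class, $z_1'/z_1$ and $z_2'/z_2$ are proportional. So a polynomial $\psi_1f_2-\kappa\psi_2f_1$ of degree at most two has three roots, and vanishes. Hence $\psi_1\propto f_1$, which contradicts the genericity of the pair.

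*Step 4. Ranks in (b).* Lemma 2(a) gives $\operatorname{td}(\lambda,d_i)=N-1$, so $\operatorname{td}(d_i\mid\lambda)=Y-1$. By independence, the entries of $\tilde b_2,\dots,\tilde b_Y$ are algebraically independent, while $\tilde b_1=\mathbf 1$. All $Y\times Y$ minors of $\tilde B=[\tilde b_1\ \cdots\ \tilde b_Y]$ are therefore nonzero. Since $Y\le X-1$,
$$e_i\notin\operatorname{range}\tilde B\quad\text{for all }i.\tag{9}$$

Exchanging the members of the generic pair replaces $\lambda$ by $\mathbf 1/\lambda$, which generates the same field. Hence $\operatorname{td}(\langle z_i'\rangle\mid\lambda)=X-2$, and the $\langle z_i'\rangle$ are independent over $\lambda$. If $z_j'$ lay in the span of $z_1',\dots,z_{j-1}'$, this would force $X-2\le j-2$. Thus $\operatorname{rank}\tilde M\ge X-1$.

*Step 5. Proof of (b).* Put $R=\operatorname{diag}(\rho)$ and $\bar M=R^{-1}\tilde MR$. This is the matrix obtained in place of $\tilde M$ when each $f_i$ is rescaled to satisfy $f_i(1)=1$. Hence $\bar M$ and $\tilde B$ are algebraic over $\mathbb Q(\zeta)$.

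Suppose that (b) fails. Multiplying by $R$, we find that the vectors
$$u,\quad \bar M^T(u\circ\tilde b_1),\ \dots,\ \bar M^T(u\circ\tilde b_Y)$$
are dependent for $u=\rho$. Since $\langle\rho\rangle$ is generic over $\zeta$, they are dependent for every $u\in\mathbb C^X$.

First let $\bar M$ be singular, with $\ker\bar M^T=\mathbb Cw$. For every $u\notin\operatorname{range}\bar M^T$ without zero entries, dependence gives $w/u\in\operatorname{range}\tilde B$. Varying $u$ shows that $e_i\in\operatorname{range}\tilde B$ whenever $[w]_i\ne0$. This contradicts (9).

Now let $\bar M$ be invertible, and put $Q=\bar M^{-T}$. Dependence gives $(Qu)/u\in\operatorname{range}\tilde B$ for every $u$ without zero entries. For $i\ne j$, the coefficient of the Laurent monomial $[u]_j/[u]_i$ is $[Q]_{ij}e_i$, and it must lie in $\operatorname{range}\tilde B$. By (9), $Q$ is diagonal. Then $z_1'\propto(f_1(t_{k-1}))_{k=1}^N$, so $\langle z_1'\rangle$ is a rational function of $\langle z_1\rangle$. This contradicts the genericity of the pair. ∎

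### D. Proof of the Theorem

We treat two cases together:

- **Case I:** $N=X+Y+1$, with $\pi_0$ either variable or prescribed and positive.
- **Case II:** $N=X+Y$ and $Y<X$, with $\pi_0$ variable.

*Step 1. Algebraic formulation.* Let $\mathcal M$ be the complex affine space of parameters satisfying $P\mathbf 1=\mathbf 1$, $B\mathbf 1=\mathbf 1$ and $\mathbf 1^T\pi_0=1$, with $\pi_0$ held fixed if it is prescribed. Fix $\mathbf y$ and a partition into $Y$ classes. Define the unnormalized filter by
$$\sigma_0=\pi_0,\qquad\sigma_k=\operatorname{diag}(b_{y_k})P^T\sigma_{k-1}.$$
Let $S$ have rows $\sigma_0^T,\dots,\sigma_{N-1}^T$, and let $s_i=([\sigma_k]_i)_{k=1}^N$.

Call a point of $\mathcal M$ *bad* if there are a matrix $\tilde M$ with rows $m_i^T$, and vectors $\lambda\in\mathbb C^N$ and $d_i\in C$ without zero entries, such that
$$Sm_i=\lambda\circ d_i\circ s_i\quad\text{for all }i,\tag{10}$$
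$$\mathbf 1,\tilde M^T\tilde b_1,\dots,\tilde M^T\tilde b_Y\ \text{ are dependent, where }\tilde b_y=\mathbf 1/d^{(y)},\tag{11}$$
$$\tilde M\ne DP^T\quad\text{for every diagonal }D.\tag{12}$$

Suppose that a positive model with invertible $P$ has an explanation with $\tilde P\ne P$. Then it is bad for some partition. To see this, take $\tilde M=\tilde P^T$ and the classes of $\tilde{\mathbf y}$. The columns of $\tilde B$ that are used are positive because the posteriors are, and (10) restates the filter equation. If $\tilde{\mathbf y}$ uses all symbols, (11) follows from $\sum_y\tilde P\tilde b_y=\mathbf 1$. Otherwise, split classes until there are $Y$ of them and repeat the corresponding columns, which makes (11) trivial. Finally, (12) holds because $\tilde P=PD$ would force $D=I$.

The bad set is constructible by Chevalley's theorem. It is therefore either contained in a proper algebraic subset of $\mathcal M$ or dense in the Euclidean topology. We assume the latter and derive a contradiction.

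*Step 2. Degeneration.* Choose a reference path from Lemma 3(a) in Case I, taking $\rho$ to be the prescribed prior or any positive prior. In Case II, choose it from Lemma 3(b). Pick nonzero numbers $\alpha_y$ with $\sum_y\alpha_y=0$ and $\sum_yy\alpha_y=1$; a multiple of $(-1,\dots,-1,Y-1)$ will do. For $\epsilon>0$, the parameters
$$P=A^T\operatorname{diag}(c),\qquad b_y=\alpha_y\big(\epsilon^{-1}\mathbf 1/c+y\mathbf 1\big),\qquad\pi_0=\rho$$
belong to $\mathcal M$. Along a sequence $\epsilon\to0$, choose bad points within distance $\epsilon^2$ of them. At these bad points,
$$M:=\operatorname{diag}(c)^{-1}P^T\to A,\qquad \hat b_y:=\frac{\epsilon}{\alpha_y}\,c\circ b_y=\mathbf 1+\epsilon yc+o(\epsilon).$$
Rescale the $\sigma_k$ so that $\sigma_k=\operatorname{diag}(\hat b_{y_k})M\sigma_{k-1}$, absorbing the factors into $\lambda$. Then $S\to S_0$ and $s_i\to z_i$.

*Step 3. The competing explanations converge to the reference.* Conditions (10)–(12) are preserved by two operations: multiplying $\lambda$ by a nonzero constant on one class while dividing all $d_i$ by it there, and rescaling a pair $(m_i,d_i)$. So we may give $\lambda$ unit norm on each class and give each $d_i$ unit norm. Along a subsequence these vectors converge. The $m_i$ then converge too, since $S_0$ has full column rank.

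If the limit of $\lambda$ were outside $C$, Lemma 5 would apply. Part (a) excludes this in Case I. In Case II, part (a) shows that the $\tilde b_y$ converge, so (11) holds in the limit and contradicts part (b).

The limit of $\lambda$ therefore lies in $C$. By Lemma 1, the limit of each $\lambda\circ d_i$ is a nonzero constant vector. After rescaling again, we have
$$\lambda\in\mathbf 1+E,\qquad d_i\in\mathbf 1+C_0,\qquad\lambda\to\mathbf 1,\qquad d_i\to\mathbf 1,\qquad\tilde M\to A.$$

*Step 4. First-order analysis.* Put $g=(y_1,\dots,y_N)^T$ and $r_i=SM^Te_i$, so that $r_i\to z_i$. Equation (10) becomes
$$(Sm_i)/r_i=\lambda\circ d_i\circ q_i,\qquad q_i:=([\hat b_{y_k}]_i)_{k=1}^N=\mathbf 1+\epsilon[c]_ig+o(\epsilon).\tag{13}$$
If $g\notin C$, set $\epsilon'=\epsilon$. If $g\in C$, then $q_i\in C$. In that case absorb $q_i$ into $d_i$, rescale $(m_i,d_i)$ to restore $d_i\in\mathbf 1+C_0$, and set $q_i=\mathbf 1$ and $\epsilon'=0$. This preserves (12), and (11) will not be needed in that case.

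Let
$$\eta=\max\Big\{\epsilon',\ \|\lambda-\mathbf 1\|,\ \max_i\|d_i-\mathbf 1\|\Big\}.$$
We have $\eta>0$, since otherwise (13) gives $\tilde M=M$, contrary to (12). Along a subsequence,
$$(\lambda-\mathbf 1)/\eta\to\mu\in E,\qquad(d_i-\mathbf 1)/\eta\to\delta_i\in C_0,\qquad\epsilon'/\eta\to\kappa,$$
and these limits are not all zero. The subspace $r_i^{-1}\operatorname{range}S$ contains $\mathbf 1$ and converges to $z_i^{-1}U$. Subtracting $\mathbf 1$ in (13) and dividing by $\eta$ therefore yields
$$\mu+\delta_i+\kappa[c]_i\,g\in z_i^{-1}U,\qquad i=1,\dots,X.\tag{14}$$

If $\kappa=0$, Lemma 4(a) with $H=C$ and (5) give $\mu=\delta_i=0$, a contradiction. So $\kappa>0$ and $g\notin C$.

In Case I, apply Lemma 4(a) with $H=C+\mathbb Cg$, which has dimension $N-X$. All the vectors in (14) are constant. Subtracting two of them gives $([c]_i-[c]_j)g\in C$ for all $i,j$. This is impossible, because $c$ is nonconstant.

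In Case II, we have $\tilde b_1=\mathbf 1$, and (11) says that the vectors
$$\tilde M^{-T}\mathbf 1,\quad\mathbf 1,\quad(\mathbf 1-\tilde b_2)/\eta,\ \dots,\ (\mathbf 1-\tilde b_Y)/\eta$$
are dependent. So are their limits $c,\mathbf 1,\delta^{(2)},\dots,\delta^{(Y)}$. This contradicts Lemma 4(b) with $v=\kappa c$.

*Step 5. Conclusion.* There are finitely many sequences and partitions. Discard the corresponding proper algebraic sets, as well as the models with a zero entry or a rank-deficient matrix. For all remaining models, every explanation has $\tilde P=P$. The same holds for longer paths, by restriction to the initial segment. Equation (2) then gives $\tilde b_{\tilde y_k}\propto b_{y_k}$ for every $k$.

If $Y\le X$ and all symbols occur, the $Y$ distinct column directions of $B$ must be matched bijectively by the $Y$ columns of $\tilde B$. After renaming, $\tilde{\mathbf y}=\mathbf y$ and $\tilde B=B\operatorname{diag}(a)$. Finally, $Ba=\mathbf 1$ gives $a=\mathbf 1$. ∎

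## Appendix C: Proof of Theorem 3

*Part 1.* Fix $\pi_0$. The rational map $(P,B)\mapsto(\pi_1,\dots,\pi_N)$ has locally constant rank near almost every model. Its fiber is there a manifold of dimension at least
$$X(X+Y-2)-(X+Y-1)(X-1)=Y-1.$$
By (2), the points of the fiber with the same $P$ have observation matrix $B\operatorname{diag}(a)$ with $Ba=\mathbf 1$. They form a set of dimension $Y-\operatorname{rank}B\le Y-2$. Hence the fiber contains points with $\tilde P\ne P$ arbitrarily close to the model.

*Part 2.* Identify $L=\{v\in\mathbb R^X:\mathbf 1^Tv=0\}$ with $\mathbb R^X/\mathbb R\mathbf 1$. Describe the column directions by $b_y\propto\mathbf 1+\beta_y$, where the $\beta_y$ are the columns of a linear map $\beta:\mathbb R^Y\to L$. Call $\beta$ *admissible* if it is onto and its kernel contains a positive vector. Admissible maps form an open cone. A small admissible $\beta$ comes from a positive row-stochastic $B$ of rank $X$: scale the columns by a positive probability vector in the kernel.

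For a sequence $\mathbf y$ containing all symbols, let $\Psi_{\mathbf y}(\pi_0,P,\beta)=(\pi_0,\dots,\pi_N)$. The domain and target both have dimension $(N+1)(X-1)$. Consider the point $(\rho,A^T,0)$, for a reference path with the properties in Lemma 3(c). Differentiating the logarithm of (1) there gives
$$\dot\pi_k/p_k-(A\dot\pi_{k-1})/p_k\equiv\dot\beta_{y_k}+(\dot P^Tp_{k-1})/p_k\pmod{\mathbb R\mathbf 1}.$$
Suppose that all $\dot\pi_k$ vanish. Lemma 4(a), with $H$ the space of vectors constant on the classes of $\mathbf y$, shows that $(\dot P^Tp_{k-1})/p_k$ does not depend on $k$. Thus $\dot P=A^TD$ with $D$ diagonal. Now $\dot P\mathbf 1=0$ gives $\dot P=0$, and then $\dot\beta=0$. So $\Psi_{\mathbf y}$ is a local diffeomorphism.

For a second such sequence $\mathbf y'$, the local diffeomorphism $\Psi_{\mathbf y'}^{-1}\circ\Psi_{\mathbf y}$ fixes the reference point. Its differential sends $(0,0,\beta)$ to the unique $(0,\dot P,\beta')$ with
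$$\beta_{y_k}-\beta'_{y'_k}\equiv(\dot P^Tp_{k-1})/p_k\pmod{\mathbb R\mathbf 1},\qquad k=1,\dots,N.\tag{15}$$

It suffices to solve (15) with $\beta$ and $\beta'$ admissible and $\beta_1\ne\beta_2$, where some class of $\mathbf y'$ contains times with true symbols 1 and 2. Indeed, for small $\epsilon>0$, all models near $(\rho,A^T,\epsilon\beta)$ then have a positive, full-rank explanation with sequence $\mathbf y'$. Its transition matrix differs from $P$, since otherwise (2) would give $b_1\propto b_2$.

*The case $Y\ge X\ge3$.* Take
$$\mathbf y=(\underbrace{1,\dots,1}_{X},1,2,3,\dots,Y),\qquad\mathbf y'=(\underbrace{1,\dots,1}_{X},2,2,3,\dots,Y).$$
Fix $v=\beta_2-\beta_1$ as the image in $L$ of a real vector that is generic over $\zeta$. The first $X+2$ equations in (15) form the same uniquely solvable system for two symbols. Adding a common vector to $\beta_1,\beta_2$ adds it to $\beta_1',\beta_2'$ and leaves $\dot P$ unchanged. The remaining equations determine $\beta_y'-\beta_y$ for $y\ge3$. Hence $\beta'=\beta+\Xi$, where $\Xi$ depends only on $v$.

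Put $v'=\beta_2'-\beta_1'$. On the first $X+2$ indices, row $i$ of (15) has the form
$$\mu-[v']_i\chi+[v]_ig\in z_i^{-1}U,$$
where $g=(y_k)_k$ and $\chi$ is the indicator of class 2 of $\mathbf y'$. Decompose $\mu$ by (5) and apply Lemma 4(b) with two symbols. It follows that $v$ and $v'$ are linearly independent in $L$.

The vector $\Xi(e_2-e_1)=v'-v$ lies in neither $\mathbb Rv$ nor $\mathbb Rv'$. We can therefore choose positive $a,a'\in\mathbb R^Y$ such that $a,a',e_2-e_1$ are linearly independent, $\Xi a'\notin\mathbb Rv$ and $\Xi a\notin\mathbb Rv'$. Prescribe
$$\beta(e_2-e_1)=v,\qquad\beta a=0,\qquad\beta a'=-\Xi a'.$$
Then $\beta'(e_2-e_1)=v'$, $\beta'a=\Xi a$ and $\beta'a'=0$. Both maps have a positive kernel vector and have rank two on this three-dimensional subspace. A complement has dimension $Y-3\ge X-3$, so almost every extension of $\beta$ makes both maps onto $L$. Both are then admissible.

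*The case $X=Y=2$.* Take $\mathbf y=(1,1,2,1)$ and $\mathbf y'=(1,1,2,2)$. Identify $L$ with $\mathbb R$ through $v\mapsto[v]_1-[v]_2$, and put $a_k=[p_k]_1$. The right side of (15) is an arbitrary affine function of $a_k$ divided by $a_k(1-a_k)$. One possible choice is
$$\varphi_k=1+\frac{(a_k-a_1)(a_k-a_2)}{a_k(1-a_k)}.$$
Then $\beta=(2,\ 2+\varphi_3-\varphi_4)$ and $\beta'=(1,\ 2-\varphi_4)$ solve (15).

Take $\theta=1/10$, $f_1=\nu+(a_0-\nu)t$ and $f_2=1-f_1$. At $(\nu,a_0)=(0,1/2)$ we have $\varphi_3<2$ and $\varphi_4>5$. These inequalities persist at nearby algebraically independent values $\nu>0$ and $a_0$, for which the reference path has the properties in Lemma 3(c). Each of $\beta,\beta'$ then has entries of opposite signs, so both are admissible. ∎

## Appendix D: Proof of Theorem 4

*Part 1.* Fix $\mathbf y$ and $I$. Let $H$ be the space of vectors constant on the classes of $\mathbf y$, so that $\dim H\le Y$. With $S$ and $s_i$ as in Appendix B, system (3) is equivalent to $\sum_{i\in I}(Sw_i)/s_i=0$. Consider the weaker condition
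$$\sum_{i\in I}(Sw_i)/s_i\in H.\tag{16}$$
It holds whenever $w_i=a_iPe_i$, because the $k$th entry of the sum is then $\sum_ia_i/[b_{y_k}]_i$.

We claim that there are no other solutions at the model $P=A^T$, $B=\mathbf 1\mathbf 1^T/Y$, $\pi_0=\rho$ from Lemma 3(c). At this model, the sum in (16) is the vector of values of $\sum_{i\in I}\psi_i/f_i$, where $\psi_i(t)=Yw_i^Tf(t/\theta)$. The product $\prod_{i\in I}f_i$ is projectively generic of degree $n-1=(Y+1)(X-1)$, since every polynomial of that degree factors in this way. Also, $N-n+1\ge Y$.

Lemma 1 now shows that $\sum_i\psi_i/f_i$ is constant on the nodes. Since $N\ge n$, it is constant identically. Coprimality gives $f_i\mid\psi_i$, so $w_i$ is a multiple of $A^Te_i$. This proves the claim.

Thus a minor of order $(Y+1)(X-1)$ of the system (16) is a nonzero rational function of the model. Wherever it does not vanish, every solution of (3) has $w_i=a_iPe_i$.

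Conversely, any $a$ with $\sum_{i\in I}a_i/[b_y]_i=0$ for all $y$ gives a solution. For almost every $B$, all $Y\times Y$ minors of $(1/[B]_{iy})$ are nonzero. Cramer's rule then provides such an $a$ without zero entries.

*Part 2.* Since $Y\ge X$, the column directions of row-stochastic matrices $B$ fill a set with nonempty interior. Any nonzero rational function of $P$, $\pi_0$ and these directions is therefore nonzero for almost every model.

Put $u_k=P^T\pi_{k-1}$ and $h_y=\mathbf 1/b_y$. Write $W_\gamma(\pi)=\sum_{|\gamma'|=r}c_{\gamma,\gamma'}(P^T\pi)^{\gamma'}$. By (2), the $k$th equation of (4) is equivalent to
$$\sum_\delta F_\delta(h_{y_k})\,u_k^{\delta}=0,\qquad F_\delta(h)=\sum_\gamma c_{\gamma,\gamma+\delta}\,h^\gamma.\tag{17}$$
Here $\delta$ ranges over the distinct differences $\gamma'-\gamma$. Let $m\le X^2Y^2$ be their number.

For any $m$ distinct times, $\det(u_k^\delta)$ is a nonzero rational function of $P$, $\pi_0$ and the directions. To see this, evaluate it at $P=I$, $\pi_0\propto\mathbf 1$ and $b_y\propto b$ for all $y$, where $b$ consists of distinct primes. The entries become $(b^\delta)^{k-1}$. This is a generalized Vandermonde matrix with distinct positive bases and distinct exponents, which is nonsingular by Descartes' rule of signs.

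Using $m$ occurrences of each symbol in (17), we obtain $F_\delta(h_y)=0$ for all $\delta$ and $y$.

If $\delta\ne0$, some entry $[\delta]_i$ is negative, so $F_\delta$ is divisible by $[h]_i$. The quotient is a form of degree $r-1$ vanishing at $h_1,\dots,h_Y$. Since $Y\ge n_{r-1}$, for almost every model the only such form is zero. Hence
$$W_\gamma(\pi)=c_{\gamma,\gamma}(P^T\pi)^\gamma.$$

Conversely, every form $F_0$ of degree $r$ vanishing at all $h_y$ gives a solution. Since $Y+1\le n_r$, for almost every model the points $e_i,h_1,\dots,h_Y$ impose independent conditions on forms of degree $r$. Thus some solution has $c_{re_i,re_i}=F_0(e_i)\ne0$.

In both parts there are only countably many finite observation sequences, so the exceptional sets can be combined into one null set. ∎
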